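# Outlier-Robust SLAM: NP-Hardness of Approximation Within $m^{1-\delta}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SLAM system must decide which of its loop closures to believe. Tzoumas, Antonante, and Carlone formalized outlier rejection as *minimally trimmed squares*. For linear estimation with $m$ measurements, they proved it hard to approximate within $2^{\log^{1-\delta}m}$. Recent work on codes raises this factor to $m^{1-\delta}$, again for unrestricted linear systems. We make three contributions. First, we prove that the factor $m^{1-\delta}$ is NP-hard for pose graph optimization itself. This holds with trusted odometry and polynomially bounded data, even if the residual bound may be exceeded by any fixed polynomial factor. Some polynomial factor remains hard when every measured translation has length at most one. Second, we obtain the factor $m^{1-\delta}$ for linear measurements with three unknowns each, data in $\{0,\pm1\}$, and an inverse-polynomial error margin. Third, we give elementary algorithms showing that the exponent $1$ is optimal and that the unit-length result cannot hold with arbitrary polynomial slack.

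## I. Introduction

*Simultaneous localization and mapping* (SLAM) estimates a robot's trajectory from odometry and loop closures. Odometry is usually reliable. Loop closures come from place recognition, and one false match can ruin a least squares estimate. The estimator should therefore discard as few loop closures as possible while explaining the remaining data well.

Tzoumas, Antonante, and Carlone [1] call this problem *minimally trimmed squares* (MTS). Their main theorem concerns linear estimation with $m$ measurements. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{\mathrm{polylog}\,m})$, no quasi-polynomial algorithm approximates the number of outliers within $2^{\Omega(\log^{1-\delta}m)}$, even with a polynomial allowance on the residual. (The statement in [1] interchanges these two functions. We quote the form given by its proof and by [2, Theorem 12]. Our results imply both forms.) A recent theorem of Hair and Sahai [3] yields NP-hardness within $m^{1-\delta}$ for noiseless linear systems.

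These results do not settle the question for SLAM. Their instances use an arbitrary measurement matrix, whereas a SLAM measurement compares two poses in a prescribed way. Moreover, noiseless SLAM with trusted odometry is trivial, because the odometry determines every pose. A hardness proof must use the noise and control its size.

**Contributions.** Our first contribution (Section III, Theorem 4) is an inapproximability theorem for SLAM. Even when removing $m^\delta$ loop closures suffices, it is NP-hard to find $m^{1-\delta}$ measurements whose removal brings the residual within a polynomial factor of the target.

Our second contribution (Section III, Theorem 5) strengthens the linear theorem. We obtain the same gap for equations $x_a+x_b-x_c=y$ with $y\in\{0,\pm1\}$, where an equation counts as violated only if its error exceeds an inverse polynomial. For linear systems the exponent is that of [3]. The three-term structure and the margin go beyond that theorem, and the SLAM reduction uses both.

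Our third contribution (Section IV) is a pair of simple guarantees that limit further improvement. Section V discusses earlier work. The proofs are in the appendices. Their only external ingredients are the PCP theorem and the expanders of Guruswami, Umans, and Vadhan.

## II. Outlier Rejection: The Minimally Trimmed Squares Problem

Let $\mathcal M$ index $m$ measurements $y_i$ of an unknown $x\in\mathbb X$, with residuals $h_i(y_i,x)$. After rejecting a set $\mathcal O\subseteq\mathcal M$, the best attainable error is
$$r(\mathcal O)=\min_{x\in\mathbb X}\sum_{i\in\mathcal M\setminus\mathcal O}\|h_i(y_i,x)\|^2 .$$

**Problem 1 (MTS [1]).** Given a bound $\epsilon$, find a smallest set $\mathcal O$ with $r(\mathcal O)\le\epsilon$. We write $k^\star$ for its size. ⌟

In [1] the bound may also be proportional to the number of retained measurements. Replacing $\epsilon$ by $2\epsilon|\mathcal M\setminus\mathcal O|/m$ changes it by a factor between $1$ and $2$ whenever $|\mathcal O|\le m/2$. Our hardness results absorb this factor.

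**Example 1 (Linear estimation).** Here $\mathbb X=\mathbb R^n$ and $h_i=y_i-a_i^\top x$. ⌟

**Example 2 (SLAM).** The unknowns are poses $T_i=(R_i,t_i)$ in $\mathrm{SE}(2)$ or $\mathrm{SE}(3)$. A measurement $\bar T_{ij}=(\bar R_{ij},\bar t_{ij})$ has squared residual
$$\|T_j-T_i\bar T_{ij}\|_F^2=\|R_j-R_i\bar R_{ij}\|_F^2+\|t_j-t_i-R_i\bar t_{ij}\|^2. \tag{1}$$
The odometry $\mathcal E_o$ contains one measurement for each pair $(i,i+1)$. The other measurements are the loop closures $\mathcal E_{lc}$. As in [1], the odometry is trusted, so Problem 1 is restricted to $\mathcal O\subseteq\mathcal E_{lc}$. ⌟

## III. Outlier Rejection in SLAM Is Inapproximable

We allow an algorithm slack in both the number of rejections and the residual.

**Definition 3 (Approximation).** A *$(\lambda,\beta)$-approximation* returns a set $\mathcal O$ with $|\mathcal O|\le\lambda k^\star$ and $r(\mathcal O)\le\beta\epsilon$. ⌟

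The notion in [1] corresponds to $\beta=1$. Below, a *reduction* is a deterministic polynomial-time algorithm whose input is a 3-CNF formula.

**Theorem 4 (Inapproximability of SLAM).** Consider Example 2 in either dimension.

**(a)** Fix $\delta\in(0,1/2)$ and an integer $c\ge1$. There is a reduction that outputs a pose graph with $m$ measurements and a bound $\epsilon>0$ such that:

- $S_1$) If the formula is satisfiable, some $\mathcal O\subseteq\mathcal E_{lc}$ with $|\mathcal O|\le m^\delta$ has $r(\mathcal O)\le\epsilon$.
- $S_2$) Otherwise, every $\mathcal O\subseteq\mathcal M$ with $|\mathcal O|\le m^{1-\delta}$ has $r(\mathcal O)>m^c\epsilon$.

All measured rotations are the identity. The measured translations are integer vectors. Their lengths and $1/\epsilon$ are at most polynomial in $m$.

**(b)** There are an absolute constant $\gamma>0$ and a reduction that outputs a pose graph, a bound $\epsilon>0$, and an integer $k$, with the following properties. All measured rotations are the identity, and all measured translations have length at most $1$. Loop closures may be repeated. Statement $S_1$ holds with $k$ in place of $m^\delta$. Statement $S_2$ holds with $m^\gamma k$ in place of $m^{1-\delta}$, and $m^\gamma$ in place of $m^c$. ⌟

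Since $S_2$ also permits rejecting odometry, the theorem applies whether or not the odometry is trusted.

The proof uses the term $R_i\bar t_{ij}$ in (1). When $\bar t_{ij}$ is long, a tiny rotation costs almost nothing but moves the predicted position appreciably. Poses then act as levers, and four levers enforce one equation of the following theorem.

**Theorem 5 (Inapproximability of three-term linear estimation).** Fix $\delta\in(0,1/2)$. There is a reduction that outputs an integer $P\le m^{O(1)}$ and $m$ equations
$$x_a+x_b-x_c=y,\qquad y\in\{0,\pm1\}. \tag{2}$$
Here $x_0$ denotes the constant $0$, and the nonzero indices in each equation are distinct. Moreover:

- If the formula is satisfiable, an integer vector $x$ with $\|x\|_\infty\le P$ satisfies all but at most $m^\delta$ equations exactly.
- Otherwise, every real vector $x$ has error at least $1/P$ in more than $m^{1-\delta}$ equations. ⌟

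**Corollary 6.** Fix $\delta\in(0,1)$ and $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(m^{1-\delta},m^c)$-approximation for SLAM or for linear MTS with measurements (2). There is also no polynomial-time $(m^\gamma,m^\gamma)$-approximation for SLAM with translations of length at most $1$. Under the hypothesis of [1], randomized quasi-polynomial algorithms are excluded as well. All of this holds even if the algorithm is given $k^\star$. ⌟

In the linear case, scaling the right-hand sides by a polynomial lets $\epsilon$ be any prescribed value that is at most polynomial in $m$. Thus Corollary 6 contains the theorem of [1].

**Remark 7 (Non-convexity is not the cause).** The proof of $S_2$ remains valid if one pose is fixed and all other $R_i$ range over arbitrary matrices. The outlier-free problem is then ordinary linear least squares. The difficulty lies in choosing the outliers. ⌟

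**Remark 8 (Other robust formulations).** The largest squared residual is within a factor $m$ of the sum, so Theorem 4(a) also applies to maximum consensus.

For truncated least squares, take $c=1$ and the cost $\sum_i\min(\|h_i\|^2,\epsilon)$. Under $S_1$ the optimum is at most $(m^\delta+1)\epsilon$. Under $S_2$ it exceeds $m^{1-\delta}\epsilon$, since otherwise rejecting the truncated terms would contradict $S_2$. ⌟

## IV. Performance Guarantees

Both guarantees below use *dead reckoning*, which sets $\hat T_1=I$ and $\hat T_{i+1}=\hat T_i\bar T_{i,i+1}$.

**Proposition 9.** Consider Example 2.

1. If $k^\star\ge1$, rejecting every loop closure is an $(m,1)$-approximation.
2. Suppose all measured translations have length at most $1$. Rejecting the loop closures whose residual norm at $\hat T$ exceeds $8m^2\sqrt\epsilon$ is a $(1,64m^5)$-approximation. ⌟

By the first statement, the exponent in Theorem 4(a) is optimal. In the worst case, no efficient algorithm gains a polynomial factor over ignoring all loop closures. By the second, the residual slack in Theorem 4(b) cannot be an arbitrary polynomial.

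## V. Related Work

### A. Hardness in robotics and computer vision

Chin, Cai, and Neumann [4] study the complexity of maximum consensus for linear models. The theorem of [1] rests on the hardness of variable selection [5]. It is extended in [2] to generalized maximum consensus and truncated least squares, with the same factor. The hard instances in these works are general regression problems. We know of no earlier polynomial-factor inapproximability result, with residual slack, for outlier rejection in pose graphs.

### B. Hardness for linear systems and codes

Almost-polynomial hardness of minimizing the number of violated equations is due to Arora, Babai, Stern, and Sweedyk [6]; see also [7]. For three-term equations, Guruswami and Raghavendra [8] separate systems that are almost satisfiable from systems in which almost every equation fails. The resulting ratio is an arbitrarily large constant. Khot and Moshkovitz [9] study homogeneous three-term equations with an error margin.

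Polynomial factors for the closest vector problem were obtained by OpenAI [10]. Song [11] reached the exponent $1-\delta$ for the binary nearest codeword problem. Hair and Sahai [3, Theorem 1.6] reach it for minimum distance over every field. Over $\mathbb R$, fixing each coordinate to $1$ in turn transfers their factor to linear MTS with $\epsilon=0$. This is the closest earlier result. It distinguishes zero from nonzero entries, and the margin obtained from its statement by Cramer's rule is exponentially small. Such a margin would give neither the bounded data in Theorem 4(a) nor Theorem 4(b).

### C. Techniques

The first half of Appendix II follows the architecture of [3]. That architecture uses signed tables, introduced in [12], together with nearly injective hashing, a table of nearly maximal weight, and repeated shortening of labels. We give our own construction and analyze it with the potential $\sum_u\sqrt{|\mu(u)|}$, which provides the margin.

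The hash functions are from [13], and their linearity was observed in [14]. Lemma 11 adapts the expander argument of [15]. The product of linear systems is from [6]. Computing with linkages goes back to Kempe [16].

## VI. Conclusion

We proved that outlier rejection in SLAM is NP-hard to approximate within $m^{1-\delta}$, even with trusted odometry, bounded data, and polynomial slack in the residual. The same holds for three-term linear measurements. Our pose graphs are worst-case constructions, and they contain poses of high degree. For translations of length at most one, the exponent $\gamma$ is small and its optimal value remains open.

## Appendix I. Proof of Theorem 4

We start from the system of Theorem 5, with $\bar m$ equations and bound $P$. Unused unknowns are deleted. We may assume that $P\ge\bar m$ and that $\bar m$ exceeds any given constant. The parameters are as follows.

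- For (a), apply Theorem 5 with exponent $\delta/2$, and set $\Lambda=P^{5+c}$ and $q=1$.
- For (b), apply it with exponent $1/4$, and set $\Lambda=P^5$ and $q=\Lambda$.

In both cases $\epsilon=P^6/\Lambda^2$. We write $\mathbf e_1,\mathbf e_2$ for the first two coordinate vectors.

### A. The pose graph

All measured rotations are the identity, so we specify only translations. Each pose $i$ receives a nominal abscissa $p_i$.

There is one *anchor* pose for each unknown, with $p=0$. The constant $x_0$ also has an anchor, called the *ground*.

A *lever* $A$ has a center pose with $p=0$ and two arms, marked $+$ and $-$. An arm is a path through $q$ further poses, directed away from the center. Each of its links measures $\pm(\Lambda/q)\mathbf e_1$, changes $p$ by $\pm\Lambda/q$, and is repeated $q^4$ times. The arms end at poses $A^+$ and $A^-$.

Each equation (2) has its own *gadget*, consisting of four levers $A,B,C,Y$ and eight measurements called *joints*:

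- three joints with translation $0$, from the anchors of $x_a,x_b,x_c$ to the centers of $A,B,C$;
- one joint with translation $y\mathbf e_2$, from the ground to the center of $Y$;
- four joints with translation $0$, on the pairs $(A^+,C^+)$, $(B^+,Y^+)$, $(A^-,Y^-)$, $(B^-,C^-)$.

All links and joints are loop closures. To create the odometry, list the poses built so far in any order. Connect consecutive poses $i,j$ through new poses as follows.

- In (a), insert one pose. The two steps measure $(2\Lambda-p_i)\mathbf e_1$ and $(p_j-2\Lambda)\mathbf e_1$.
- In (b), use $\Lambda^3$ steps, each measuring $(p_j-p_i)\Lambda^{-3}\mathbf e_1$.

Number all poses along the resulting path. In (a), $\bar m\le m=O(\bar m)$ and all translations are integral. In (b), $m=O(\bar m\Lambda^5)\le P^{27}$ and all translations have length at most $1$.

### B. The satisfiable case

Let $x$ be the vector given by Theorem 5. We place all poses in the plane spanned by $\mathbf e_1,\mathbf e_2$, with rotations in that plane. The anchor of $x_a$ has position $x_a\mathbf e_2$ and heading $0$.

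Each lever is placed rigidly, so its links have zero residual. Its center is at $u\mathbf e_2$ and its heading is $\theta=\arcsin(w/\Lambda)$, where $u$ and $w$ are given by the table.

| Lever | $u$ | $w$ |
|---|---|---|
| $A$ | $x_a$ | $0$ |
| $B$ | $x_b$ | $x_a+x_b-2x_c$ |
| $C$ | $x_c$ | $x_a-x_c$ |
| $Y$ | $x_a+x_b-x_c$ | $x_b-x_c$ |

The ends are at $(\pm\Lambda\cos\theta,\;u\pm w)$. By the table, their second coordinates agree across all four end joints. Since $|w|\le4P$, we have $|\theta|=O(P/\Lambda)$ and $\Lambda(1-\cos\theta)=O(P^2/\Lambda)$.

For each violated equation, reject the joint from the ground to $Y$. Every remaining joint has residual norm $O(P^2/\Lambda)$. The retained loop closures therefore contribute $O(P^5/\Lambda^2)$.

It remains to place the inserted poses. Every pose $i$ placed so far has heading $O(P/\Lambda)$ and position $(p_i+O(P^2/\Lambda),\,O(P))$.

In (a), put the inserted pose at $t_i+(2\Lambda-p_i)R_i\mathbf e_1$, which is $(2\Lambda+O(P^2/\Lambda),\,O(P))$. Choose its heading so that the next step predicts the second coordinate of $t_j$ exactly. Since $|p_j-2\Lambda|\ge\Lambda$, a heading of size $O(P/\Lambda)$ does this. Both steps then have residual norm $O(P^2/\Lambda)$, and the odometry contributes $O(P^5/\Lambda^2)$.

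In (b), interpolate position and heading linearly between $i$ and $j$. Each step has residual norm $O(P/\Lambda^3)$. There are $O(\bar m\Lambda^4)$ steps, so the odometry contributes $O(P^3/\Lambda^2)$.

In both cases the total is at most $\epsilon$, with one rejection per violated equation.

### C. The unsatisfiable case

Define $\tilde r(\mathcal O)$ like $r(\mathcal O)$, but fix the ground pose to the identity and let every other $R_i$ be an arbitrary matrix. Applying a common rigid motion to all poses preserves (1), so $\tilde r\le r$.

Let $\zeta=1/(11P)$, and consider any such relaxed configuration whose retained error is at most $\zeta^2$. Let $u_i$ be the second coordinate of $t_i$, and let $s_i=(R_i)_{21}$. Define $x_a$ to be the value of $u$ at its anchor. In particular, $x_0=0$.

Consider a gadget with no rejected measurement. Each link is repeated $q^4$ times, so its residual norm is at most $\zeta/q^2$. Number an arm $0,\dots,q$, starting at the center. Then
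$$|s_{l+1}-s_l|\le\frac{\zeta}{q^2},\qquad \Big|u_{l+1}-u_l\mp\frac{\Lambda}{q}s_l\Big|\le\frac{\zeta}{q^2}.$$
Summing along the arm gives
$$|u_q-u_0\mp\Lambda s_0|\le\Big(q+\frac{\Lambda(q-1)}2\Big)\frac{\zeta}{q^2}\le\zeta,$$
both for $q=1$ and for $q=\Lambda$. Write $u_A$ for the value at the center of $A$. Adding the relations for the two arms eliminates $s_0$:
$$|u_{A^+}+u_{A^-}-2u_A|\le2\zeta .$$
The same holds for $B,C,Y$. The end joints match the four ends of $A,B$ with the four ends of $C,Y$, each within $\zeta$. Hence $|u_A+u_B-u_C-u_Y|\le6\zeta$. The four center joints now give
$$|x_a+x_b-x_c-y|\le10\zeta<1/P.$$

Different gadgets share no measurement. Thus at most $|\mathcal O|$ equations have error at least $1/P$. By Theorem 5,
$$r(\mathcal O)\ge\tilde r(\mathcal O)\ge\zeta^2>P^{-3}=\frac{\Lambda^2}{P^9}\,\epsilon \tag{3}$$
whenever $|\mathcal O|\le\bar m^{1-\delta/2}$ in (a), or $|\mathcal O|\le\bar m^{3/4}$ in (b).

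In (a), $m^{1-\delta}\le\bar m^{1-\delta/2}$ and $\Lambda^2/P^9=P^{2c+1}\ge m^c$. In (b), $\Lambda^2/P^9=P$, and we take $k=\lfloor\bar m^{1/4}\rfloor$. There $m$ is at most a fixed polynomial in $\bar m$, so some absolute $\gamma>0$ satisfies $m^\gamma\le\bar m^{1/2}\le P$. ∎

## Appendix II. Proof of Theorem 5

We first encode the formula by a small number of tables (Sections A–D). We then turn the tables into linear equations and amplify the gap (Sections E–G).

By the PCP theorem [17], there is an absolute constant $\rho>0$ for which we may assume the following. Every clause has three distinct variables. If the formula is unsatisfiable, every assignment falsifies at least a $\rho$ fraction of the clauses.

Let $N$ bound the numbers of variables and clauses. Fix an integer $e$ with $3/(e+3)<\delta$, and take $N$ sufficiently large in terms of $e$. Logarithms have base $2$. Set
$$k_0=N^{70},\qquad K=4k_0^{\,e},\qquad L=3\lceil\log 2K\rceil=O(\log N).$$

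### A. Hashing sparse functions

**Lemma 10 ([13, Theorem 3.3]; see also [14]).** Let $a,b\ge1$ and $K'\ge2$ be integers, and let $0<\eta<1$. There are linear maps $G_1,\dots,G_D:\mathbb F_2^b\to\mathbb F_2^{L'}$, computable in time polynomial in $D$, with
$$D\le(2b\lceil\log K'\rceil/\eta)^{a+1},\qquad 2^{L'}\le D\,K'^{\,1+1/a},$$
such that $\frac1D\sum_s|G_s(S)|\ge(1-\eta)|S|$ whenever $|S|\le K'$.

To obtain these parameters, let $\Theta$ be the least power of two that is at least $b\lceil\log K'\rceil/\eta$. Put $h=\Theta^a$, $D=\Theta^{a+1}$, and $j=\lceil\log_hK'\rceil$. For $s\in\mathbb F_D$, the map in [13] sends a polynomial $f$ of degree less than $b$ to $((f^{h^i}\bmod F)(s))_{0\le i<j}$, where $F$ is irreducible of degree $b$ over $\mathbb F_D$. The cited theorem gives $\sum_s|G_s(S)|\ge(D-(b-1)(h-1)j)|S|$ for $|S|\le h^j$. The maps are $\mathbb F_2$-linear because $h$ is a power of two.

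A real function is *$K'$-sparse* if it has at most $K'$ nonzero values. For a map $\pi$, write $\pi_*\mu(v)=\sum_{\pi(u)=v}\mu(u)$. Given an even, subadditive function $\varphi\ge0$ with $\varphi(0)=0$, put
$$\Phi(\mu)=\sum_u\varphi(\mu(u)).$$
We call $\varphi(\mu(u))$ the *weight* of $u$. The potential $\Phi$ obeys the triangle inequality. Also $\Phi(\pi_*\mu)\le\Phi(\mu)$, with equality if $\pi$ is injective on the support of $\mu$.

**Lemma 11 (Hashing preserves the potential).** Let $\mu$ be a $K'$-sparse function on $(\mathbb F_2^b)^w\times Z$, where $Z$ is a finite set. Let $\hat G_s$ apply $G_s$ to each of the first $w$ components and keep the last. Then some $s$ satisfies $\Phi(\hat G_{s*}\mu)\ge(1-2w\eta)\Phi(\mu)$.

*Proof.* Fix one of the $w$ components. List the values it takes on the support as $v_1,v_2,\dots$, in order of decreasing total weight $\omega_1\ge\omega_2\ge\cdots$. Extend this sequence of weights by zeros. Call $v_l$ *lost* if $G_s(v_l)=G_s(v_{l'})$ for some $l'<l$.

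For uniform $s$, Lemma 10 bounds the expected number of lost values among the first $l$ by $\eta l$. Summation by parts bounds the expected lost weight by $\sum_l(\omega_l-\omega_{l+1})\eta l=\eta\Phi(\mu)$.

Hence, for some $s$, the points with a lost component have total weight at most $w\eta\Phi(\mu)$. On the other points of the support, $\hat G_s$ is injective. The triangle inequality completes the proof. ∎

In Sections B–E we take $\varphi(t)=\sqrt{|t|}$. In Sections C and D we apply Lemma 10 with $a=1$ and $K'=2K$. There $b$ and $1/\eta$ are polylogarithmic in $N$, and so is $D$. We may therefore pad the outputs to length $L$.

### B. Table systems

**Definition 12 (Table system).** A table system consists of *tables* and *tests*. Each table $v$ has a finite $\mathbb F_2$-vector space $V_v$ of *labels*. A *filling* gives each table a $K$-sparse function $\mu_v:V_v\to\mathbb R$. There are two kinds of tests.

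- A *comparison* specifies linear maps $\alpha,\alpha'$ from $V_v,V_{v'}$ to a common space. Its error is $\Phi(\alpha_*\mu_v-\alpha'_*\mu_{v'})$.
- An *exclusion* specifies a linear map $\alpha:V_v\to\mathbb F_2^3$ and a point $\xi$. Its error is the total weight of the labels $u$ with $\alpha(u)=\xi$.

The *size* is the number of tables and tests. The *dimension* is the largest dimension of any of these spaces. For a filling, write $M=\max_v\Phi(\mu_v)$, and let $E$ be the largest error of a test.

The system is *solvable* if some filling by indicators of single labels has $E=0$. It is *$C$-sound* if every filling has $M\le CE$. ⌟

Our tables will be attached to spaces $W$ of linear forms. The labels are then the elements of $W^*$, that is, the consistent ways of assigning values to the forms. For $U\subseteq W$, *comparing $U$ and $W$* means using the restriction $W^*\to U^*$ and the identity on $U^*$. This test gives
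$$\Phi(\mu_W)\ge\Phi(\mu_U)-E. \tag{4}$$
The next lemma says that if the potential barely increases from $U$ to $W$, then the label on $U$ nearly determines the label on $W$.

**Lemma 13 (Nearly unique extension).** Suppose $E\le\Delta$. Let $W\supseteq U$ be compared with $U$, and suppose $\Phi(\mu_W)\le\Phi(\mu_U)+\Delta$. Let $\sigma_W(u)$ be an extension of $u\in U^*$ that maximizes $|\mu_W|$. Then
$$\Phi(\mu_W-\sigma_{W*}\mu_U)\le9\Delta .$$
If two such spaces $W\subseteq W'$ are compared, then the labels $u$ with $\sigma_{W'}(u)|_W\ne\sigma_W(u)$ have total weight at most $10\Delta$ under $\mu_U$.

*Proof.* If $|a_1|$ is the largest of the $|a_i|$, squaring shows that
$$\sqrt{\textstyle|\sum_i a_i|}\le\sqrt{|a_1|}+\tfrac12\sum_{i\ge2}\sqrt{|a_i|}.$$
Let $\pi$ be restriction to $U$, and let $\omega$ be the weight of $\mu_W$ outside the image of $\sigma_W$. Applying the inequality in each fiber of $\pi$ gives
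$$\Phi(\mu_U)-\Delta\le\Phi(\pi_*\mu_W)\le\Phi(\mu_W)-\omega/2.$$
Thus $\omega\le4\Delta$, and $\Phi(\mu_W-\sigma_{W*}\pi_*\mu_W)\le2\omega\le8\Delta$. Replacing $\pi_*\mu_W$ by $\mu_U$ costs at most $\Delta$ more.

For the second claim, put $\sigma'(u)=\sigma_{W'}(u)|_W$. The first claim and the comparison of $W$ with $W'$ give $\Phi(\sigma'_*\mu_U-\sigma_{W*}\mu_U)\le19\Delta$. Both maps send each $u$ into its own fiber. The left side is therefore exactly twice the weight on which they disagree. ∎

### C. Tables of polylogarithmic dimension

**Lemma 14.** In polynomial time one can build a table system of size at most $N^{69}$ and dimension at most $\log^5N$. It is solvable if the formula is satisfiable, and $(\log^2N)$-sound otherwise.

*Proof.* Let $H=\lceil\log N\rceil$ and $d=\lceil\log N/\log H\rceil$. Give the variables distinct indices in $[H]^d$. Linear forms in an assignment are then tensors in $(\mathbb F_2^H)^{\otimes d}$. Take hash maps $G_s:\mathbb F_2^{LH}\to\mathbb F_2^L$ with $\eta=\log^{-4}N$. We have $D\le\log^{15}N$ and $D^d\le(HN)^{15}\le N^{16}$.

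*Construction.* For each sequence $(s_1,\dots,s_j)\in[D]^j$ we define a list of $L$ tensors in $(\mathbb F_2^H)^{\otimes j}$. The empty sequence has the list of scalars $(1,0,\dots,0)$. Given the list $(f_l)$ for $(s_1,\dots,s_{j-1})$, apply the matrix $G_{s_j}$ to the $LH$ tensors $f_l\otimes\mathbf e_h$ to obtain the next list. Let $U_{s_1\dots s_j}$ be its span.

A *root* is a space $W=U_{\mathbf s}+Z$ with $\mathbf s\in[D]^d$. Here $Z$ is zero, the span of one variable, or the span of the three variables of a clause.

For a root $W$, let $\Sigma_j$ be the span of all slices obtained by fixing the first $j$ indices of a tensor in $W$. Then
$$\Sigma_0=W,\qquad \Sigma_{j-1}\subseteq\mathbb F_2^H\otimes\Sigma_j,\qquad \Sigma_d\subseteq\mathbb F_2 .$$
Each of the $L$ generators of $U_{\mathbf s}$ has the form $\sum_{l\le L}f_l\otimes g_l$, where $(f_l)$ is the list for $(s_1,\dots,s_j)$. Its slices lie in the span of the $g_l$. Each variable contributes one more slice. Hence $\dim\Sigma_j\le w:=L^2+3$.

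For every root and every $\mathbf t\in[D]^d$, create tables for the spaces
$$X_j=U_{t_1\dots t_j}\otimes\Sigma_j\quad(0\le j\le d),$$
$$Y_j=U_{t_1\dots t_{j-1}}\otimes\mathbb F_2^H\otimes\Sigma_j\quad(1\le j\le d).$$
Equal spaces share one table. Note that $X_0=W$, that $X_{j-1},X_j\subseteq Y_j$, and that $X_d\subseteq U_{\mathbf t}$. Compare every nested pair of spaces. On each root belonging to a clause, exclude the labels that falsify the clause.

There are at most $(2N+1)(2d+1)D^{2d}\le N^{34}$ tables, so the size is at most $N^{69}$. The dimension is at most $LHw\le\log^5N$. Evaluating all forms at a satisfying assignment, padded with zeros, shows solvability.

*Soundness.* Take a filling, and start at a table of potential $M$. From $X_{j-1}$ move to $Y_j$, losing at most $E$ by (4).

The space $Y_j$ does not depend on $t_j$. Choose $w$ generators of $\Sigma_j$. Recording values on generators embeds the labels of $Y_j$ in $(\mathbb F_2^{LH})^w$. Restriction to $X_j$ then applies $G_{t_j}$ to each component. By Lemma 11, we can choose $t_j$ so that moving to $X_j$ loses at most $2w\eta M+E$.

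Continue to $X_d$, and then move to $U=U_{\mathbf t}$. We obtain
$$\Phi(\mu_U)\ge M-\Delta,\qquad \Delta=(2d+1)E+2dw\eta M.$$
Lemma 13 now applies to every root $U+Z$. For a label $u$ of $U$, define an assignment $z(u)$ by reading each variable from the extension of $u$ to that variable's root.

Fix a clause. Outside weight $30\Delta$, the extension of $u$ to the clause's root agrees with $z(u)$ on its three variables. This extension is an excluded label on weight at most $E+9\Delta\le10\Delta$. Hence the labels $u$ for which $z(u)$ falsifies the clause have weight at most $40\Delta$.

If the formula is unsatisfiable, averaging over clauses gives $\rho(M-\Delta)\le40\Delta$. Since $dw\eta\to0$, it follows that $M=O(dE)$. In particular, $M\le(\log^2N)E$. ∎

### D. Shortening the labels

**Lemma 15.** Consider a system of size $k$ and dimension $b$, with $12L\le b\le\log^5N$. Let $1\le C\le(\log N)^{O(1)}$. In polynomial time one can build a system of size $k(\log N)^{O(1)}$ and dimension at most $3b/4$. It is solvable if the original is solvable. It is $3000C$-sound if the original is $C$-sound.

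*Proof.* Take $G_s:\mathbb F_2^b\to\mathbb F_2^L$ with $\eta=1/(3000C)$. Fix bases in all spaces, and pad shorter inputs with zeros.

First replace each comparison $(\alpha,\alpha')$ by the $D$ comparisons $(G_s\alpha,G_s\alpha')$. The difference being tested is $2K$-sparse. By Lemma 11, this *intermediate system* is $2C$-sound if the original is $C$-sound. Its tests read tables through linear maps with at most $L$ outputs. Call these maps *probes*, and give every table the zero probe as well.

*Construction.* Fix a table $v$. Split its label space as $V_1\oplus V_2$, with both dimensions at most $\lceil b/2\rceil$. Let $U^i_s\subseteq V_i^*$ be spanned by the coordinates of $G_s$ on $V_i$. For a probe $\alpha$, let $Z^i_\alpha\subseteq V_i^*$ be spanned by the coordinates of $\alpha|_{V_i}$.

The *family* of $\alpha$ consists of the spaces $X^1\oplus X^2$, where each $X^i$ has one of the forms
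$$U^i_s,\qquad U^i_s+Z^i_\alpha,\qquad V_i^*.$$
The two sides use independent indices $s$, and at most one side uses the last form. Replace $v$ by tables for these spaces. Equal spaces derived from $v$ share a table, also across probes. Compare all nested pairs within each family.

The value of $\alpha$ is a linear function of the label on
$$W_{\alpha,s,t}=(U^1_s+Z^1_\alpha)\oplus(U^2_t+Z^2_\alpha).$$
Impose each test of the intermediate system on these tables, for all choices of $(s,t)$ on each side of the test.

The size is $O(D^5k)$. The dimension is at most $\max(4L,\lceil b/2\rceil+2L)\le3b/4$. Restricting the labels of a solution preserves solvability.

*Soundness.* Take a filling of the new system, and put $\Delta=4E+4\eta M$. Let $M_v$ be the largest potential among the tables derived from $v$, attained at $X^1\oplus X^2$. By symmetry, suppose $X^2$ has one of the first two forms. Move along
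$$X^1\oplus X^2\ \to\ V_1^*\oplus X^2\ \to\ U^1_s\oplus X^2\ \to\ U^1_s\oplus V_2^*\ \to\ U^1_s\oplus U^2_t=:U .$$
Use (4) for the first and third moves. Use Lemma 11 to choose $s$ and $t$ in the other two. This gives $\Phi(\mu_U)\ge M_v-\Delta$. The table $U$ belongs to every family of $v$, so Lemma 13 applies to all derived tables containing it.

For a label $u$ of $U$, define $\tau(u)\in V_1\oplus V_2$ as follows. Read its first component from the extension of $u$ to $V_1^*\oplus U^2_t$. Read its second component from the extension to $U^1_s\oplus V_2^*$. Then $\tau(u)$ restricts to $u$, so $\tau$ is injective. Thus $\nu_v=\tau_*\mu_U$ is $K$-sparse, and $\Phi(\nu_v)\ge M_v-\Delta$.

Fix a probe $\alpha$, and let $W=W_{\alpha,s,t}$. The space $(U^1_s+Z^1_\alpha)\oplus U^2_t$ lies in both $W$ and $V_1^*\oplus U^2_t$. By two applications of Lemma 13, $\sigma_W(u)$ and $\tau(u)$ agree on $U^1_s+Z^1_\alpha$ outside weight $20\Delta$. The same holds on the second summand. Writing $\pi$ for restriction to $W$, we get
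$$\Phi(\mu_W-\pi_*\nu_v)\le9\Delta+2\cdot40\Delta=89\Delta .$$

The functions $\nu_v$ form a filling of the intermediate system. Each comparison has error at most $E+178\Delta$. Each exclusion has error at most $E+89\Delta$, because $\pi$ is injective on the support of $\nu_v$. Soundness of the intermediate system gives $M-\Delta\le358C\Delta$. Therefore $M\le359C(4E+4\eta M)$, and $M\le3000CE$. ∎

Starting from Lemma 14, apply Lemma 15 until the dimension is below $12L$. This takes $O(\log\log N)$ rounds. The soundness parameter stays polylogarithmic, and the size grows by a factor $2^{O((\log\log N)^2)}\le N$.

The final system has size at most $k_0$. Each of its spaces has at most $J=2^{12L}=N^{O(1)}$ points. It is solvable if the formula is satisfiable, and $N$-sound otherwise.

### E. From tables to linear equations

Call an integer system $Ax=y$ a *$(k,g)$-system with bound $P$* if its dimensions and the absolute values of its entries are at most $P$, and the following hold.

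- If the formula is satisfiable, some integer vector $x^\star$ with $\|x^\star\|_\infty\le P$ leaves at most $k$ nonzero residuals.
- Otherwise, every real $x$ leaves at least $g$ residuals of magnitude at least $1/P$.

**Lemma 16.** One can build a $(k_0,K)$-system with a polynomial bound $P_0$ in polynomial time.

*Proof.* The unknowns are the values $\mu_v(u)$ in the final table system. Include each equation $\mu_v(u)=0$ once. Include $K$ copies of each of the following equations:

- every coordinate of $\alpha_*\mu_v=\alpha'_*\mu_{v'}$, for every comparison;
- $\mu_v(u)=0$, for every excluded label;
- $\sum_u\mu_{v_0}(u)=1$, for one fixed table $v_0$.

A solution of the table system violates one equation per table.

Now let the formula be unsatisfiable, and put $\theta=1/(16N^2J^3)$. Suppose fewer than $K$ residuals have magnitude at least $\theta$. Then every repeated equation holds within $\theta$, and fewer than $K$ unknowns have magnitude at least $\theta$.

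Set all other unknowns to zero. The result is a filling in which each repeated equation holds within $3J\theta$. Hence
$$NE\le NJ\sqrt{3J\theta}<\tfrac12,\qquad M\ge\sqrt{1-3J\theta}>\tfrac12 .$$
This contradicts $N$-soundness. ∎

### F. Making the gap almost linear

Let $(\ell_i)$ be a list of integer affine forms, and let $Ax=y$ be a $(k,g)$-system with bound $P$. Their *product* is the list of all coordinates of the vectors $\ell_iy-Ax_i$, where each $x_i$ is a new vector of unknowns. It has two properties.

- In the satisfiable case, suppose $h$ of the $\ell_i$ are nonzero. Choosing $x_i=\ell_ix^\star$ leaves at most $hk$ nonzero entries in the product.
- In the unsatisfiable case, suppose $h$ of the $\ell_i$ have magnitude at least $\tau>0$. Applying the guarantee to $x_i/\ell_i$ shows that at least $hg$ entries of the product have magnitude at least $\tau/P$.

We alternate products with hashing, which keeps the lists short.

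**Lemma 17.** For some integer $\kappa$ with $N\le\kappa\le N^{O(1)}$, one can build in polynomial time a $(\kappa^2,\kappa^e)$-system with at most $\kappa^{e+2}$ equations and a polynomial bound $P_1\ge N$.

*Proof.* Choose a constant $T$ with $\kappa=k_0^T\ge NP_0$. Apply Lemma 10 with $a=e$, $K'=\kappa^e$, $\eta=1/4$, and $b=\lceil\log^2N\rceil$. Again $D$ is polylogarithmic.

Start with the one-entry list $\ell^{(0)}=(1)$. For $j=1,\dots,T$, let $f^{(j)}$ be the product of $\ell^{(j-1)}$ with the system of Lemma 16. Index its entries by distinct points of $\mathbb F_2^b$, and extend by zero. Let $\ell^{(j)}$ be the concatenation of the lists $G_{s*}f^{(j)}$ over all $s$. The output consists of the equations $f^{(j)}=0$ for all $j$.

Each $\ell^{(j)}$ has at most $D^2\kappa^{e+1}$ entries. Hence each $f^{(j)}$ has at most $P_0D^2\kappa^{e+1}\le2^b$ entries, and there are at most $\kappa^{e+2}$ equations in total. In the satisfiable case, $f^{(j)}$ has at most $k_0^jD^{j-1}$ nonzero entries, for a total of at most $\kappa^2$. Since $T$ is constant, the number of unknowns, the coefficients, and the entries of this solution are all polynomially bounded.

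In the unsatisfiable case, put $Q=8\kappa^{e+2}$ and $\tau_j=(P_0Q)^{-j}$. Suppose fewer than $\kappa^e$ residuals have magnitude at least $\tau_T$. We show by induction that $\ell^{(j)}$ has at least $k_0^{ej}$ entries of magnitude at least $\tau_j$. This is clear for $j=0$.

Assume it for $j-1$. Then $f=f^{(j)}$ has at least $h=4k_0^{ej}$ entries of magnitude at least $\tau=\tau_{j-1}/P_0$. Write $f=f'+f''$, where $f'$ keeps the entries of magnitude at least $\tau_j=\tau/Q$. By our supposition, $f'$ is $\kappa^e$-sparse.

Use the potential with $\varphi(t)=\min(1,|t|/\tau)$. Lemma 11 gives an $s$ with $\Phi(G_{s*}f')\ge h/2$. Also $\Phi(G_{s*}f'')\le\Phi(f'')\le1/8$. The entries of $G_{s*}f$ smaller than $\tau_j$ contribute at most $1/8$ to its potential, and each other entry contributes at most $1$. So at least $h/2-1/4\ge h/4$ entries have magnitude at least $\tau_j$. This completes the induction.

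At $j=T$, the list $f^{(T)}$ has at least $4\kappa^e$ entries of magnitude at least $\tau_T$. This contradicts the supposition. ∎

### G. Three terms per equation

Choose a constant $p$ with $\kappa^p\ge P_1^2$. Starting from the list $(1)$, take $p$ successive products with the system of Lemma 17, without hashing. Keep only the last list, which has at most $\kappa^{p(e+2)}$ forms.

In the satisfiable case, a polynomially bounded integer vector makes all but at most $\kappa^{2p}$ of these forms vanish. In the unsatisfiable case, at least $\kappa^{ep}$ of them always have magnitude at least $P_1^{-p}$. Each form involves at most $pP_1$ unknowns. Its coefficients and constant term have magnitude at most $P_1^p$, and so have at most $B=\lfloor p\log P_1\rfloor+1$ bits.

Evaluate each form by its own chain of new unknowns. Start an accumulator at $x_0=0$, and process the bit positions from highest to lowest. At each position, double the accumulator. Then add or subtract each unknown whose coefficient has that bit set in its absolute value, according to the sign of the coefficient. Treat the constant term in the same way. With $s$ the current accumulator and $s',s''$ new unknowns, the operations are as follows.

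| Operation | Equations | Next accumulator |
|---|---|---|
| double | $s'-s=0,\quad s+s'-s''=0$ | $s''$ |
| add $x$ | $s+x-s'=0$ | $s'$ |
| subtract $x$ | $s'+x-s=0$ | $s'$ |
| add $\pm1$ | $s'-s=\pm1$ | $s'$ |

End the chain with the equation $s=0$. All these equations have the form (2). A chain contains $O(p^2P_1\log P_1)\le\kappa^p$ of them. Pad the system to $m=\kappa^{p(e+3)}$ equations by setting new unknowns to zero.

In the satisfiable case, evaluate every chain exactly. All values are polynomially bounded integers. Only the final equations of the nonzero forms fail, and there are at most $\kappa^{2p}\le m^\delta$ of these.

For the unsatisfiable case, note that an error in a chain is subsequently doubled at most $B$ times. A form of magnitude at least $P_1^{-p}$ therefore forces an error of at least $P_1^{-p}\kappa^{-p}2^{-B}$ in some equation of its chain. This is an inverse polynomial. The chains have no equation in common, so at least $\kappa^{ep}>m^{1-\delta}$ equations have such an error. Since $m\ge N$, a single integer $P\le m^{O(1)}$ serves in both cases. ∎

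## Appendix III. Proofs of Corollary 6 and Proposition 9

*Proof of Corollary 6.* Round $c$ up to an integer. Use Theorem 4(a) or Theorem 5 with exponent $\delta/2$. In the linear case, set $\epsilon=1/(2m^cP^2)$.

Run the proposed algorithm, within its time bound, once for each candidate value $k^\star\in\{0,\dots,m\}$. Accept if some returned set has size at most $m^{1-\delta/2}$ and residual at most $m^c\epsilon$. For SLAM, test the relaxed residual $\tilde r$ of Appendix I. In both problems the test is a rational linear least squares computation.

If the formula is satisfiable, then $k^\star\le m^{\delta/2}$, and the run with the correct value passes the test. If it is unsatisfiable, no set passes, by (3) or Theorem 5. The same argument applies to Theorem 4(b), with thresholds $m^\gamma k$ and $m^\gamma\epsilon$. A randomized quasi-polynomial algorithm would in this way decide 3SAT in randomized quasi-polynomial time. ∎

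*Proof of Proposition 9.* Dead reckoning fits the odometry exactly, which proves the first statement.

For the second, take an optimal solution with $T_1=I$. Each of its retained residuals has norm at most $\sqrt\epsilon$. Induction along the odometry gives
$$\|R_i-\hat R_i\|_F\le m\sqrt\epsilon,\qquad\|t_i-\hat t_i\|\le2m^2\sqrt\epsilon .$$
A loop closure retained by this solution therefore has residual norm at most $(1+3m+4m^2)\sqrt\epsilon\le8m^2\sqrt\epsilon$ at $\hat T$. So the algorithm rejects at most $k^\star$ measurements. The total error of those it keeps is at most $64m^5\epsilon$. ∎
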